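# How many self-regular steps does a Newton based algorithm for linear optimization need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid interior point methods take large-update Newton steps and occasionally switch to another direction. We determine how often they must switch. Let $n$ be the number of variables, and let the gap be reduced by the factor $e^L$, where $L\ge 6$ is at most a small multiple of $\sqrt n/\log n$. Suppose that a method stays in a two-sided wide neighbourhood and takes $T$ steps. Of these, $K$ may use any function of the complementarity products as right-hand side, and the others are large-update Newton steps. We prove that $T(K+L)=\Omega(nL^2)$ in the worst case, and that a self-regular hybrid attains this trade-off for every order of $K$ between $L$ and $\sqrt nL$.

For a broad class of kernel functions $\psi$ we also prove the iteration bound $\mathcal O(\sqrt nL/\rho)$, where $\psi'(\rho)=-\sqrt n$. For the standard kernels of barrier degree above one this bound is optimal in the same range of $L$, among large-update methods whose products stay below a multiple of their average and whose steps request a bounded relative growth of each product.

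## 1. Introduction

For large-update interior point methods (IPMs) based on the Newton direction, the classical iteration bound is $\mathcal O(nL)$, where $L$ is the logarithm of the required gap reduction. Small-update methods need only $\mathcal O(\sqrt nL)$ iterations [8, 13]. Peng, Roos and Terlaky [9] narrowed this difference with self-regular (SR) directions. For barrier degree $q$ they obtained $\mathcal O(qn^{(q+1)/(2q)}L)$, which is $\mathcal O(\sqrt n\log n\,L)$ for the best $q$. Bai, El Ghami and Roos [3] extended the analysis to other kernel functions, and Ai and Zhang [1] reached $\mathcal O(\sqrt nL)$ with a different direction. Salahi [11] showed that the bound $\mathcal O(\sqrt n\log n\,L)$ survives if the SR direction is used only far from the central path, and the Newton direction everywhere else.

Salahi's result raises two questions. How rarely can a fast algorithm depart from the Newton direction? And do SR directions really save iterations, or do they only improve the analysis?

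The lower bounds known to us answer neither question. Todd and Ye [12] proved that a class of long-step methods needs $\Omega(n^{1/3})$ iterations for a constant gap reduction. The constructions in [2, 6] force many iterations when $L$ is large. They apply to small-update methods as well, so they cannot give more than the order $\sqrt nL$. The recent long-step method of [7] recentres by solving a nonlinear equation, and lies outside the class considered here.

In this paper we prove three results.

1. **The trade-off.** In a two-sided wide neighbourhood, a budget of $\mathcal O(\kappa L)$ steps other than large-update Newton steps, with $1\le\kappa\le\sqrt n$, permits $\mathcal O(nL/\kappa)$ iterations and no fewer (Corollary 5.5). No further restriction is placed on the step sizes.
2. **An upper bound for kernel directions.** Every admissible kernel with $\rho\le3/4$, where $\psi'(\rho)=-\sqrt n$, yields $\mathcal O(\sqrt nL/\rho)$ iterations (Theorem 4.3). In particular, the two directions of [11] yield $\mathcal O(\sqrt nL)$.
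3. **A matching lower bound.** The bound $\sqrt nL/\rho$ is optimal for kernels whose barrier is polynomially stronger than the logarithm, among large-update methods that obey an upper bound on the products and on their requested growth (Corollary 5.6). In this class the exponent $(q+1)/(2q)$ of [9] is exact.

The lower bounds hold for large even $n$, and for $L$ between $6$ and a small multiple of $\sqrt n/\log n$. They are proved on explicit problems that are fixed before the method starts.

We consider the linear optimization (LO) problem and its dual,

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has full row rank and $n\ge4$ columns. A strictly feasible point $(x^0,y^0,s^0)$ is given. The central path consists of the strictly feasible points with $xs=\mu\mathbf 1$ for some $\mu>0$; see [10]. All search directions solve

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=h. \tag{1.1}$$

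This system has a unique solution, and $\Delta x^T\Delta s=0$. The Newton direction with target $\mu$ has $h=\mu\mathbf 1-xs$.

Section 2 describes the kernels and methods under study. Section 3 introduces a proximity measure and a hybrid algorithm, whose iteration bounds are derived in Section 4. The lower bounds are in Section 5. Some technical proofs are collected in an appendix.

### 1.1. Conventions

- Products, quotients and functions of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $a^+=\max(a,0)$.
- $\mu_g=x^Ts/n$, and $v=\sqrt{xs/\mu}$ for the current target $\mu$.
- The aim is to reach $x^Ts\le\epsilon$. We put $L=\log((x^0)^Ts^0/\epsilon)$ and assume $L\ge1$.

## 2. Kernel functions and hybrid IPMs

**DEFINITION 1.** A twice continuously differentiable function $\psi:(0,\infty)\to R$ with $\psi(1)=\psi'(1)=0$ is an *admissible kernel* if it has the following properties.

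- (K.1) The function $\beta(t)=t-\psi'(t)$ is nonnegative, nonincreasing and convex.
- (K.2) The function $t\psi'(t)$ is nondecreasing.

Condition (K.1) describes the usual sum of a quadratic growth term and a barrier term. Condition (K.2) is equivalent to the second self-regularity condition of [9]. Since $\beta(1)=1$,

$$t-1\le\psi'(t)\le t\quad(t\ge1),\qquad \psi'(t)\le t-1\quad(t\le1). \tag{2.1}$$

The function $g(t)=(-t\psi'(t))^+$ is nonincreasing, and $g(1/2)\ge1/4$. Hence there is a unique $\rho\in(0,1)$ with $\psi'(\rho)=-\sqrt n$. The inverse of $\psi'$ also plays a central part in [3]. We put

$$\Lambda=g(\rho)=\sqrt n\,\rho,\qquad\text{so that}\qquad 1/4\le\Lambda\le\sqrt n .$$

The lower bound for general kernels requires one more property, with constants $\nu,\eta>0$ independent of $n$.

- (K.3) $g(\lambda t)\le\nu(\lambda^{-\eta}g(t)+1)$ for all $t>0$ and $\lambda\ge1$.

The main examples are the SR kernels $\Gamma_{1q}$, $q\ge1$, with $\Gamma_{1q}'(t)=t-t^{-q}$. They are admissible, and

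$$\tfrac12n^{-1/(2q)}\le\rho\le n^{-1/(2q)}.$$

In particular, $\rho\le3/4$ when $q\le1+\log n$. For $q>1$, (K.3) holds with $\nu=1$ and $\eta=\min(q-1,1)$. For the logarithmic kernel $\Gamma_{11}$ it holds because $g\le1$. Another example is the exponential kernel $(t^2-1)/2+e^{1/t-1}-1$ of [3], with $\rho=\Theta(1/\log n)$ and $\nu=\eta=1$.

A *$\psi$-step* with target $\mu>0$ uses $h=-\mu v\psi'(v)$ in (1.1). Thus Newton steps are $\Gamma_{11}$-steps. The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy

$$d_x+d_s=r:=-\psi'(v),\qquad d_x^Td_s=0. \tag{2.2}$$

**DEFINITION 2.** A *run* is a finite polygonal path of strictly feasible points. Each step adds $\alpha(\Delta x,\Delta y,\Delta s)$ to the current point, where $\alpha>0$ and the direction solves (1.1) with $h_i=F(x_is_i)$. The real function $F$ and the step size $\alpha$ may be chosen anew at every step, with full knowledge of the problem.

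This covers all kernel steps, centring steps and the steps of [1]. Fix a constant $\tau\ge2$. We call a $\psi$-step *large-update* if $\mu\le(1-1/\tau)\mu_g$. The adaptive targets of [11] have this property. We consider three conditions on a run.

- (R.1) $xs\le\tau\mu_g\mathbf 1$ at every point of the path.
- (R.2) $xs\ge\tau^{-1}\mu_g\mathbf 1$ at every point of the path.
- (R.3) $\alpha h\le\tau xs$ at every step.

The first two describe the two-sided, or symmetric, wide neighbourhood [5]. The third holds whenever no component of $x$ or $s$ grows by more than the factor $1+\tau/2$ in one step. It does not limit how close a step may come to the boundary.

## 3. Proximity measure and step size

Salahi [11] measures the progress of a Newton step with an SR proximity function. We borrow this separation of direction and measure, and reverse it: SR steps will be measured with a logarithmic barrier. Let $\phi(t)=t-1-\log t$ for $t\le1$, and $\phi(t)=0$ for $t\ge1$. Define

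$$G(v)=\|(v-\mathbf 1)^+\|^2,\qquad B(v)=\sum_{i=1}^n\phi(v_i).$$

For a step with scaled right-hand side $r$, we write

$$\sigma=\|r\|,\qquad v_*=\min(1,v_{\min}),\qquad \xi=(v^{-1}-\mathbf 1)^+,\qquad E=r^T\xi\ge0 .$$

**LEMMA 3.1.** *Consider a step with an admissible kernel. Suppose that $\alpha\le1$, $\alpha\sigma\le v_*/2$, and*

$$\alpha r_i\le2(1-v_i)\quad\text{whenever } v_i<1. \tag{3.1}$$

*Then the new point is strictly feasible. For the same target, its scaled vector $v(\alpha)$ satisfies $v(\alpha)\le v+\alpha r/2$ and*

$$G(v(\alpha))\le\Big(1-\frac\alpha2\Big)G(v),\qquad B(v(\alpha))\le B(v)-\frac{\alpha E}2+\frac{\alpha^2\sigma^2}{2v_*^2}.$$

PROOF. See Appendix A. □

The second derivative of the kernel does not occur in these estimates. This is why the factor $q$ disappears from the iteration bound.

Assume that $x^0s^0\ge\gamma\mu_g^0\mathbf 1$ for a constant $\gamma\in(0,1]$, where $\mu_g^0$ is the initial value of $\mu_g$. Put

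$$C_0=\max(18,1/\gamma),\qquad \delta=(18+6\sqrt{C_0})^{-1}.$$

We use two rules for choosing a step. The first works with a given admissible kernel $\psi$ with $\rho\le3/4$.

- **Rule I.** Take a $\psi$-step. If $v_{\min}\ge\rho/2$, a Newton step may be taken instead. In both cases use $\alpha=\delta v_*/\sigma$.

The second rule economizes on SR steps. It uses the kernel $\psi_n$ defined by $\psi_n(1)=0$ and

$$\psi_n'(t)=t-\frac1t-\Big(\sqrt{1+n\big((1/t-1)^+\big)^2}-1\Big).$$

This gives the components below the target a weight of order $\sqrt n$, an idea due to Ai and Zhang [1]. The last term in parentheses is convex and nonincreasing. Its product with $t$ is $\sqrt{t^2+n(1-t)^2}-t$ for $t\le1$, which is also nonincreasing. Hence $\psi_n$ is admissible. It is also SR in the sense of [9], since $1\le\psi_n''(t)/(1+t^{-2})\le1+\sqrt n$. A $\psi_n$-step satisfies

$$\sqrt n\,\xi_i-1\le r_i\le2\sqrt n\,\xi_i\quad\text{whenever } v_i<1. \tag{3.2}$$

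- **Rule II**, with a parameter $\kappa\in[1,\sqrt n]$. If $B(v)\le2$, take a Newton step with $\alpha=(\kappa/\sqrt n)\,\delta v_*/\sigma$. Otherwise take a $\psi_n$-step with $\alpha=\delta v_*/\sigma$.

---

**Hybrid algorithm**

**Input:** an accuracy $\epsilon>0$; a starting point as above; Rule I or Rule II.

**begin**

 Set $\mu=\min_ix_i^0s_i^0$.

 **while** $x^Ts>\epsilon$ **do**

  As long as $G(v)\le4n$, replace $\mu$ by $\mu/2$.

  Take the step with target $\mu$ prescribed by the rule.

 **end**

**end**

---

## 4. Iteration bounds

In this section the implied constants depend only on $\gamma$. Every step starts with $G>4n$. By (2.1), this gives

$$\sigma\ge\sqrt G>2\sqrt n,\qquad \sqrt G\le\|v\|\le\sqrt G+\sqrt n\le\tfrac32\sqrt G. \tag{4.1}$$

In particular $\mu<\mu_g/4$, so every step is large-update.

**LEMMA 4.1.** *Under Rule I, $\Lambda\le v_*\sigma$, and $r_i\le8v_*\sigma\xi_i$ whenever $v_i<1$.*

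PROOF. For a Newton step, (4.1) gives $v_*\sigma\ge\rho\sqrt n=\Lambda\ge1/4$, and $r_i\le2\xi_i$.

For a $\psi$-step put $t=\min(v_*,\rho)\le3/4$. If $v_*<\rho$, then $g(t)$ is $v_*$ times a component of $r$. Otherwise $g(t)=\rho\sqrt n$. In both cases $\Lambda\le g(t)\le v_*\sigma$. If $v_i\le3/4$, then

$$r_i/\xi_i=g(v_i)/(1-v_i)\le4g(t).$$

If $3/4<v_i<1$, the convexity of $-\psi'$ gives

$$r_i/\xi_i\le r_i/(1-v_i)\le-4\psi'(3/4)=\tfrac{16}3g(3/4)\le8g(t).\qquad\Box$$

**LEMMA 4.2.** *Under either rule, Lemma 3.1 applies to every step, and $G\le C_0n$ throughout. The target takes $\mathcal O(L)$ values, and the step sizes used with any one target have sum $\mathcal O(1)$.*

PROOF. Clearly $\alpha\sigma\le v_*/2$ and $\alpha\le\delta v_*/(2\sqrt n)$. Let $v_i<1$. Lemma 4.1, inequality (3.2), and the bound $r_i\le2\xi_i$ for Newton steps show that in all cases $\alpha r_i\le v_*\xi_i\le1-v_i$. Thus (3.1) holds, and no step increases $G$.

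Initially $G\le\|v\|^2\le n/\gamma$. Before a halving of $\mu$ we have $\|v\|^2\le9n$, so afterwards $G\le18n$. Hence $G\le C_0n$ throughout.

At every step, $\epsilon<x^Ts=\mu\|v\|^2=\mathcal O(n\mu)$, which bounds the number of targets. The last assertion follows from $G(v(\alpha))\le(1-\alpha/2)G(v)$ and $4n<G(v)\le C_0n$. □

**THEOREM 4.3.** *Let $\psi$ be admissible with $\rho\le3/4$. Under Rule I the hybrid algorithm stops after $\mathcal O(\sqrt nL/\rho)$ steps.*

PROOF. We use the proximity measure $\Phi=G+\Lambda B$. Write $\sigma^2=\sigma_+^2+\sigma_-^2$, where the two parts come from the indices with $v_i\ge1$ and $v_i<1$. By (2.1), (4.1) and Lemma 4.1,

$$G\ge\frac49\sigma_+^2\ge\frac{\Lambda\sigma_+^2}{8v_*\sigma},\qquad E\ge\frac{\sigma_-^2}{8v_*\sigma}.$$

Therefore $G+\Lambda E\ge\Lambda\sigma/(8v_*)$. Since $\delta\le1/16$, Lemma 3.1 gives

$$\Phi(v(\alpha))-\Phi(v)\le-\frac{\delta\Lambda}{16}+\frac{\delta^2\Lambda}2\le-\frac{\delta\Lambda}{32}.$$

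Initially $B=0$ and $\Phi\le C_0n$. A halving of $\mu$ raises $G$ by at most $18n$ and does not raise $B$. As $\Phi\ge0$, there are $\mathcal O(nL/\Lambda)$ steps. □

**REMARK 3.** For $\psi=\Gamma_{1q}$ with $q=1+\log n$, the bound is $\mathcal O(\sqrt nL)$. For large $n$, Rule I allows the switching threshold of [11], which tends to $e^{-1/2}$. So the factor $\log n$ in [9, 11] can be removed without changing the kernels that define the directions.

**THEOREM 4.4.** *Under Rule II the hybrid algorithm stops after $\mathcal O(nL/\kappa)$ steps, of which $\mathcal O(\kappa L)$ are $\psi_n$-steps. Moreover, $B\le3$ along the whole path.*

PROOF. At a Newton step $B\le2$, so $v_*\ge e^{-3}$ and $\sigma\le\|v\|+\sqrt n/v_*=\mathcal O(\sqrt n)$. Hence $\alpha=\Omega(\kappa/n)$, and by Lemma 4.2 there are $\mathcal O(nL/\kappa)$ Newton steps. Each raises $B$ by at most $\delta^2\kappa^2/(2n)\le1$. Their total contribution to $B$ is therefore $\mathcal O(\kappa L)$.

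At a $\psi_n$-step we have $\|\xi\|>2$, because $\phi(v_i)\le\xi_i^2/2$. From (3.2),

$$E\ge\sqrt n\|\xi\|^2-\sqrt n\|\xi\|\ge\tfrac12\sqrt n\|\xi\|^2,$$

$$\sigma\le\|v\|+2\sqrt n\|\xi\|\le(3+\sqrt{C_0})\sqrt n\|\xi\|.$$

Also $1/v_*\le1+\|\xi\|\le\frac32\|\xi\|$. Together these give $E\ge2\delta\sigma/v_*$, so the step lowers $B$ by at least $\delta^2/2$.

Since $B$ starts at zero and is not raised by halving $\mu$, there are $\mathcal O(\kappa L)$ such steps. Note that $\kappa\le n/\kappa$. Finally, Lemma 3.1 also applies to shorter steps, which shows that $B\le3$ between the iterates as well. □

The next lemma places the algorithm in the classes covered by our lower bounds.

**LEMMA 4.5.** *There is an absolute constant $\tau_0$ with the following property. Let $\tau\ge\tau_0$ and $L\le\sqrt n$, and start on the central path. Then the hybrid algorithm satisfies* (R.1) *and* (R.3). *Under Rule II it also satisfies* (R.2).

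PROOF. See Appendix A. □

## 5. Lower bounds

We construct a self-dual problem in which one slowly decreasing quantity is folded repeatedly, so that a few variables must oscillate many times. Repeated folding is the device used by Ben-Tal and Nemirovski [4] to approximate the second-order cone. Following an oscillation with straight steps lowers the corresponding product $x_is_i$, and the search direction must make up for this loss.

Let $n=2M$, and let $Q,\ell\ge1$ be integers. Put $H=Q(\ell+1)$ and $N=M-H$, and assume that

$$n\ge\tau^2,\qquad H\le\frac{\sqrt n}{16\tau}. \tag{5.1}$$

Define $\lambda_p=2^p$ and

$$\theta_k=\frac{2^{-k}}{8(\ell-k+1)^2},\qquad a_0=\frac12,\qquad a_{k+1}=\frac{a_k-\theta_k}2\qquad(0\le k<\ell).$$

Then $2^ka_k\ge1/2-\pi^2/48>1/4$, so $\theta_k<a_k$.

Vectors $t,u\in R^M$ have $H$ *chain* components, indexed by $(p,k)$ with $1\le p\le Q$ and $0\le k\le\ell$. They also have $N$ *bulk* components, indexed by $i$. The following equations define $u$ as an affine function of $t$:

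$$
\begin{aligned}
Y=Y_1&=N^{-1/2}\textstyle\sum_it_i, & u_{p,0}&=Y_p-3\lambda_p,\\
Y_{p+1}&=t_{p,\ell}+\lambda_p(3+a_0-a_\ell), & u_{p,k+1}&=t_{p,k}-\lambda_p(a_k-a_{k+1}),\\
U&=Y_{Q+1}-4\lambda_Q, & u_i&=t_i+N^{-1/2}(U-Y).
\end{aligned}\tag{5.2}
$$

Write this as $u=Ot+d$. The sum of $\Delta u^2-\Delta t^2$ is $\Delta Y^2-\Delta U^2$ over the chain and $\Delta U^2-\Delta Y^2$ over the bulk. Hence $O$ is orthogonal. Let $\mathrm{LO}(Q,\ell)$ be the problem with

$$A=[\,I-O,\ -I-O\,],\qquad b=2d,\qquad c=(-d,d).$$

The solutions of $Ax=b$ are the vectors $(t+u,\,t-u)$ with $u=Ot+d$. Let $\Pi$ exchange the two halves of a vector. Since $O$ is orthogonal, $\Pi$ maps the null space of $A$ onto its orthogonal complement. The dual slack vectors are therefore the vectors $(t-u,\,t+u)$ with $u=Ot+d$. Describing feasibility by an orthogonal map is a classical device; see [7] for a recent use.

Call a strictly feasible point *balanced* if $s=\Pi x$ and all bulk components of $t$ are equal. At such a point $t>|u|$. The products are the components of $w=t^2-u^2$, each occurring twice, and

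$$x^Ts=2\sum_{p,k}w_{p,k}+2(Y^2-U^2). \tag{5.3}$$

**LEMMA 5.1.** *The central path contains a balanced point with $Y=4\lambda_Q$. Every run starting there consists of balanced points.*

PROOF. Fix this value of $Y$, with equal bulk components. For $\omega\ge0$, set $t_{p,k}=(u_{p,k}^2+\omega)^{1/2}$ successively along the chain. For $\omega=0$ all $u_{p,k}$ are positive and $U=0$. So $Y^2-U^2-N\omega$ is positive at $\omega=0$ and negative for large $\omega$. At a root, all products equal $\omega$.

At a balanced point, system (1.1) with $h=F(xs)$ is invariant under $(\Delta x,\Delta s)\mapsto(\Pi\Delta s,\Pi\Delta x)$ and under permutations of the bulk. By uniqueness, so is its solution. □

We take this central point as the starting point.

**LEMMA 5.2.** *At a balanced point with $xs\le\tau\mu_g\mathbf 1$, the following hold.*

(a) *Every bulk product is at least $(1-1/\tau)\mu_g$.*

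(b) *If $1\le p\le Q$ and $2\lambda_p\le Y\le4\lambda_p$, then $|Y_p-Y|\le\lambda_p/2$ and $Y^2\le x^Ts\le4Y^2$.*

(c) *If $x^Ts\le4$, then $Y<4$.*

PROOF. See Appendix A. □

We treat two settings together.

- **Setting A.** The run satisfies (R.1) and (R.2). The *ordinary* steps are the large-update Newton steps. Here we put $\psi=\Gamma_{11}$.
- **Setting B.** The run satisfies (R.1) and (R.3), and $\psi$ is an admissible kernel with (K.3). The *ordinary* steps are the large-update $\psi$-steps and the large-update Newton steps.

All other steps are called *free*. From now on, $C$ and the implied constants depend only on $\tau$, and in Setting B also on $\nu$ and $\eta$.

Consider a run with $T$ steps, $K$ of them free, that ends with $x^Ts\le4$. Along it, $Y$ moves continuously from $4\lambda_Q$ to below $2\lambda_1$. *Window $p$* is the time interval that ends when $Y$ first equals $2\lambda_p$, and begins at the last earlier time with $Y=4\lambda_p$. The windows have disjoint interiors.

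The steps cut window $p$ into $T_p$ straight *pieces*. A piece is *ordinary* if it is a whole ordinary step. Let $K_p$ be the number of other pieces. Then

$$\sum_pT_p\le T+2Q,\qquad\sum_pK_p\le K+2Q. \tag{5.4}$$

When studying window $p$, we divide $x$ and $s$ by $\lambda_p$, divide $h$ and $\mu$ by $\lambda_p^2$, and write $t_k,u_k$ for $t_{p,k},u_{p,k}$. By Lemma 5.2, throughout the window,

$$4/n\le\mu_g\le64/n. \tag{5.5}$$

A *crossing of level $k$* is a time interval in the window over which $u_k$ passes from at least $a_k$ to at most $-a_k$, or the reverse. It is *$\theta$-wide* if $t_k>\theta$ throughout. Whenever we count crossings, they are required to have disjoint interiors. The main estimate says that wide crossings are expensive.

**LEMMA 5.3.** *There is a constant $C_1\ge1$, depending only on $\tau$, with the following property. Assume Setting A, or Setting B with $T_p\le n/\Lambda$. If $0<\theta\le a_k$ and level $k$ has $W$ crossings that are $\theta$-wide, then*

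$$(W\theta)^2\le\frac{C\,T_p(1+K_p)}n\Big(1+g\big(\theta\sqrt n/C_1\big)\Big).$$

PROOF. See Appendix A. □

**THEOREM 5.4.** *Fix $\tau\ge2$, and in Setting B fix $\nu$ and $\eta$. There is a constant $C_2$ such that the following holds for all even $n\ge C_2$ and all $L$ with $6\le L\le\sqrt n/(C_2\log n)$. In each setting there is an LO problem with $n$ variables and a central starting point such that every run that reduces the gap by the factor $e^L$ in $T$ steps, $K$ of them free, satisfies*

$$T(K+L)=\Omega(nL^2)\quad\text{in Setting A},$$

$$T(K+L)=\Omega\Big(\frac{nL^2}{\sqrt n\,\rho+\log^6n}\Big)\quad\text{in Setting B}.$$

PROOF. We use $\mathrm{LO}(Q,\ell)$ with $Q=\lfloor L/2\rfloor-2$, so that $L/8\le Q\le L$. The value of $\ell$ chosen below is $\mathcal O(\log n)$, so (5.1) holds if $C_2$ is large. The initial gap is at most $4^{Q+3}$ by Lemma 5.2. Hence the final gap is at most $4$, and all $Q$ windows exist.

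Fix a window. Let $X_k$ be the largest number of crossings of level $k$, and $W_k$ the largest number of $\theta_k$-wide ones. Lemma 5.2(b) gives $X_0\ge1$.

On a crossing that is not $\theta_k$-wide, $t_k$ moves from at least $a_k$ to at most $\theta_k$ and back. By (5.2), this produces two crossings of level $k+1$. Thus $X_{k+1}\ge2(X_k-W_k)$. Also $T_p\ge X_\ell$, since $u_\ell$ is affine on each piece. Consequently,

$$T_p\ge X_\ell\ge2^\ell\Big(1-\sum_{k<\ell}2^{-k}W_k\Big). \tag{5.6}$$

*Setting A.* Choose $\ell$ with $2^\ell\le\sqrt{n/\tau}/144<2^{\ell+1}$. Since $2^j/(j+1)^2\ge4/9$ for integers $j\ge0$, we have

$$\theta_k\ge2^{-\ell}/18\ge8\sqrt{\tau/n}.$$

At a zero of $u_k$, (R.1) and (5.5) give $t_k\le8\sqrt{\tau/n}$. So every $W_k$ vanishes, and $X_\ell\ge2^\ell$.

By (R.2) and (5.5), all crossings of level $\ell$ are $\theta$-wide for $\theta=(\tau n)^{-1/2}\le a_\ell$. As $2^\ell\theta=\Omega(1)$ and $g\le1$, Lemma 5.3 yields

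$$T_p(1+K_p)=\Omega(n).$$

*Setting B.* Choose $\ell$ with $2^\ell\le n/(64C_1\Lambda)<2^{\ell+1}$. If $T_p\ge2^{\ell-1}$, then $T_p=\Omega(n/\Lambda)$. Otherwise Lemma 5.3 applies. With $j=\ell-k$,

$$\frac{\theta_k\sqrt n}{C_1}\ge\frac{8\cdot2^j}{(j+1)^2}\,\rho\ge2^{j/2}\rho .$$

By (K.3), the last factor in Lemma 5.3 is $\mathcal O(2^{-\eta j/2}\Lambda+1)$. Since $2^{-k}=8(j+1)^2\theta_k$, inequality (5.6) gives

$$\frac12\le\sum_{k<\ell}2^{-k}W_k\le C\sqrt{\frac{T_p(1+K_p)}n}\ \sum_{j=1}^{\ell}(j+1)^2\big(2^{-\eta j/4}\sqrt\Lambda+1\big).$$

The last sum is $\mathcal O(\sqrt\Lambda+\ell^3)$. In both cases, therefore,

$$T_p(1+K_p)=\Omega\big(n/(\Lambda+\log^6n)\big).$$

*Summing over the windows.* Let $V$ be the lower bound just obtained for $T_p(1+K_p)$ in the relevant setting. The Cauchy–Schwarz inequality and (5.4) give

$$(T+2Q)(K+3Q)\ge\Big(\sum_p\sqrt{T_p(1+K_p)}\Big)^2\ge VQ^2 .$$

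Since $K\le T$ and $V=\Omega(\sqrt n)$, this forces $T\ge Q$ for large $n$. Hence $9T(K+L)\ge VQ^2\ge VL^2/64$. □

In the two corollaries, $\tau\ge\tau_0$ is fixed, runs start on the central path, and $n$ and $L$ are as in Theorem 5.4.

**COROLLARY 5.5.** *Let $1\le\kappa\le\sqrt n$. Consider methods that satisfy* (R.1) *and* (R.2), *and take $\mathcal O(\kappa L)$ steps other than large-update Newton steps. Their best possible worst case iteration count is $\Theta(nL/\kappa)$, and Rule II attains it.*

PROOF. Combine Theorem 4.4, Lemma 4.5 and Setting A of Theorem 5.4. □

Thus a hybrid in this neighbourhood that achieves $\mathcal O(\sqrt nL)$ must, on some problems, abandon the large-update Newton direction in a constant fraction of its iterations.

**COROLLARY 5.6.** *Let $\psi$ be admissible and satisfy* (K.3), *with $n^{-1/2}\log^6n\le\rho\le3/4$. Consider methods that satisfy* (R.1) *and* (R.3), *and mix large-update $\psi$-steps and large-update Newton steps in any way. Their best possible worst case iteration count is $\Theta(\sqrt nL/\rho)$, and Rule I attains it.*

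PROOF. Combine Theorem 4.3, Lemma 4.5 and Setting B of Theorem 5.4 with $K=0$. □

For the standard kernels, Corollary 5.6 gives the following.

| Kernel | Earlier upper bound | Exact order |
|---|---|---|
| $\Gamma_{1q}$, with $q>1$ fixed or $2\le q\le1+\log n$ | $qn^{(q+1)/(2q)}L$ [9] | $n^{(q+1)/(2q)}L$ |
| $\Gamma_{1,1+\log n}$ mixed with Newton steps | $\sqrt n\log n\,L$ [11] | $\sqrt n\,L$ |
| Exponential kernel | $\sqrt n\log^2n\,L$ [3] | $\sqrt n\log n\,L$ |

**REMARK 4.** For a constant gap reduction, (R.1) can be dropped. Suppose that all steps are large-update $\psi$-steps or Newton steps, satisfy (R.3), and have $\mu\le\mu_g^0$. The function $\sqrt{x_is_i}$ is concave along a step. Hence a product can grow only if it starts below $\mu$, and then by at most the factor $(1+\tau/2)^2$. So (R.1) holds, with a larger constant, until the gap has fallen by the factor $e^6$. Theorem 5.4 with $L=6$ then gives $\Omega(\sqrt n/\rho)$ iterations for the kernels of Corollary 5.6.

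## 6. Concluding remarks

In a two-sided wide neighbourhood, the number of iterations of a Newton based hybrid and its number of other steps are inversely proportional, between the two classical bounds $nL$ and $\sqrt nL$. Under (R.1) and (R.3), the complexity of each kernel in Corollary 5.6 is determined by the single number $\rho$. In these classes, SR directions really do save iterations.

Two questions remain open. First, exact line search need not satisfy (R.3), and we do not know whether such steps can beat the bound of Corollary 5.6. Second, when (R.2) is replaced by (R.3), our trade-off for the Newton direction is sharp only up to the factor $\log^6n$.

## Appendix A. Proofs

PROOF OF LEMMA 3.1. Put $\bar v=v+\alpha r/2$ and $\bar d=\alpha(d_x-d_s)/2$. By (2.2),

$$\|\bar v-v\|=\|\bar d\|=\alpha\sigma/2\le v_*/4.$$

So $\bar v_i\ge3v_*/4$, and the vectors $v+\alpha d_x=\bar v+\bar d$ and $v+\alpha d_s=\bar v-\bar d$ are positive. Moreover, $v(\alpha)^2=\bar v^2-\bar d^2\le\bar v^2$. By (2.1) and (3.1), $(\bar v_i-1)^+\le(1-\alpha/2)(v_i-1)^+$. This proves the estimate for $G$.

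The derivative $\phi'(t)=-(1/t-1)^+$ has Lipschitz constant at most $2/v_*^2$ on $[3v_*/4,\infty)$. Hence

$$B(\bar v)\le B(v)-\frac{\alpha E}2+\frac{\alpha^2\sigma^2}{4v_*^2}.$$

Since $\phi'(t)\ge-1/t$ and $\bar d_i^2/\bar v_i^2\le1/9$,

$$\phi(v_i(\alpha))-\phi(\bar v_i)\le-\frac12\log\Big(1-\frac{\bar d_i^2}{\bar v_i^2}\Big)\le\frac{9\bar d_i^2}{16\bar v_i^2}\le\frac{\bar d_i^2}{v_*^2}.$$

Summing over $i$ completes the proof. □

PROOF OF LEMMA 4.5. Here $\gamma=1$. Condition (R.3) holds because $\alpha h_i/(x_is_i)=\alpha r_i/v_i\le\delta$.

For (R.1), consider a step, or an initial part of one, and let $\psi$ be its kernel. We have $\alpha\le\delta/\sqrt n$, and $v_{\max}>3$ because $G>4n$. Put $\zeta=\psi'(v_{\max})/v_{\max}\in(0,1]$. By (K.1), $\psi'(t)/t$ is nondecreasing, so

$$\|v(\alpha)\|^2=\|v\|^2+\alpha v^Tr\ge(1-\alpha\zeta)\|v\|^2.$$

For $t\ge2$ we have $\psi''(t)\le1+\beta(1)-\beta(2)\le2$, so $t-\alpha\psi'(t)/2$ is nondecreasing there. Components with $v_i<2$ stay below $2$, by (3.1) and Lemma 3.1. It follows that $v_{\max}(\alpha)\le(1-\alpha\zeta/2)v_{\max}$.

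The ratio $\max_ix_is_i/\mu_g=nv_{\max}^2/\|v\|^2$ therefore grows by at most the factor

$$\frac{(1-\alpha\zeta/2)^2}{1-\alpha\zeta}\le1+\alpha^2.$$

This ratio starts at $1$ and does not depend on the target. By Lemma 4.2, the sum of $\alpha^2$ over all steps is $\mathcal O(L/\sqrt n)=\mathcal O(1)$. This proves (R.1).

Under Rule II, $B\le3$ gives $x_is_i\ge e^{-8}\mu$, and $G\le18n$ gives $\mu_g=\mathcal O(\mu)$. This proves (R.2). □

PROOF OF LEMMA 5.2. By (5.1), the first term in (5.3) is at most $2H\tau\mu_g\le x^Ts/\tau$. Hence $2(Y^2-U^2)\ge(1-1/\tau)x^Ts$. This gives (a), and also $x^Ts\le4Y^2$. Furthermore,

$$\Sigma:=\sum_{p,k}\sqrt{w_{p,k}}\le H\sqrt{\tau\mu_g}\le\frac{\sqrt{x^Ts}}{16}\le\frac Y8 .$$

Let $f_p$ be the map $Y_p\mapsto Y_{p+1}$ obtained from (5.2) by setting $t_{p,k}=|u_{p,k}|$ for all $k$. It is $1$-Lipschitz, it is symmetric about $3\lambda_p$, and it is the identity on $[4\lambda_p,\infty)$. Put $f=f_Q\circ\dots\circ f_1$. Since $4\lambda_{p-1}=2\lambda_p$, these properties give

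$$f(2\lambda_p)=f(4\lambda_p)=4\lambda_Q\qquad(1\le p\le Q). \tag{A.1}$$

At the given point, $0\le t_{p,k}-|u_{p,k}|\le\sqrt{w_{p,k}}$. Every link of the chain is $1$-Lipschitz, so these errors add up to at most $\Sigma$. Thus $|U|\le|f(Y)-4\lambda_Q|+\Sigma$, and $|Y_p-Y|\le\Sigma$ when $Y\ge2\lambda_p$.

In case (b) we have $\Sigma\le\lambda_p/2$, and (A.1) gives $|f(Y)-4\lambda_Q|\le Y/3$. So $|U|\le Y/2$, and (5.3) yields $x^Ts\ge Y^2$.

For (c), suppose that $x^Ts\le4$ and $Y\ge4$. Since $f(4)=4\lambda_Q$, we get $|U|\le Y-4+\Sigma\le Y-3$. Then (5.3) gives $x^Ts\ge24$, a contradiction. □

PROOF OF LEMMA 5.3. We first bound the ordinary step sizes. We then bound what one product can gain, and finally show that each wide crossing consumes part of this gain.

*Step 1: the ordinary step sizes.* An ordinary Newton step multiplies $\mu_g$ by at most $1-\alpha/\tau$. Since $g$ is nonincreasing and $\mu\le\mu_g$, every ordinary step satisfies

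$$h_i\le\mu_g\Big(1+g\big(\sqrt{x_is_i/\mu_g}\big)\Big). \tag{A.2}$$

Consider an ordinary $\psi$-step in Setting B. By (2.1) and the Cauchy–Schwarz inequality,

$$\sum_{v_i\ge1}h_i\le-\mu\sum_{i=1}^nv_i(v_i-1)\le-n\mu_g+n\sqrt{\mu\mu_g}\le-\frac{n\mu_g}{2\tau}.$$

By Lemma 5.2(a), at most $2H$ indices have $v_i<1$. For these we use (A.2) if $x_is_i\ge\rho^2\mu_g$, and (R.3) otherwise. In either case

$$\alpha h_i\le\big(\alpha(1+\Lambda)+\tau\rho^2\big)\mu_g.$$

The gap changes by $\alpha\sum_ih_i$. By (5.1) and $1+\Lambda\le2\sqrt n$, the step therefore multiplies $\mu_g$ by at most $1-\alpha/(4\tau)+\Lambda/n$.

By (5.5), every piece that is not ordinary multiplies $\mu_g$ by at most $16$, and the product of all the factors is at least $1/16$. Taking logarithms, and using $T_p\le n/\Lambda$ in Setting B, we obtain

$$\sum_{\text{ordinary pieces}}\alpha\le C(1+K_p). \tag{A.3}$$

*Step 2: the total gain.* Write $t=t_k$, $u=u_k$, $w=t^2-u^2$ and $z=\sqrt w$, and parametrize each piece by $[0,1]$. On a piece, $w$ is a product of two positive affine functions. So $z$ and $\log w$ are concave there.

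On every piece, $w'(0)\le64\tau^2w(0)$. In Setting B this follows from (R.3) and the concavity of $\log w$ along the whole step. In Setting A, conditions (R.1), (R.2) and (5.5) give

$$w'(0)=-3w(0)+4w(\tfrac12)-w(1)\le256\tau/n\le64\tau^2w(0).$$

Put $Z=z(0)+z'(0)^+$, $C_3=1+32\tau^2$ and $C_1=12C_3$. Then $z\le Z\le C_3z(0)$ on the piece. Define the *loss* of the piece by

$$D=\max(Z^2,\theta^2/2)-\max(z(1)^2,\theta^2/2)\ge0 .$$

Telescoping over the pieces, and using $w\le64\tau/n$, gives

$$\sum D\le\frac{64\tau}n+\sum_{\text{pieces with }Z^2>\theta^2/2}\big(Z^2-z(0)^2\big).$$

A piece that is not ordinary contributes at most $Z^2\le C/n$ to the last sum. For an ordinary piece in that sum, $z(0)\ge\theta/(\sqrt2C_3)$, so $z(0)/\sqrt{\mu_g}\ge\theta\sqrt n/C_1$ by (5.5). Also $w'(0)=\alpha h_i$ for the corresponding index $i$. By (A.2), its contribution is

$$(Z+z(0))\,z'(0)^+\le C_3\,w'(0)^+\le\frac{C\alpha}n\Big(1+g\big(\theta\sqrt n/C_1\big)\Big).$$

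With (A.3), we conclude that

$$\sum D\le\frac{C(1+K_p)}n\Big(1+g\big(\theta\sqrt n/C_1\big)\Big). \tag{A.4}$$

*Step 3: the cost of a wide crossing.* Take a $\theta$-wide crossing on which $u$ starts positive; the other case is symmetric. It contains an interval $J$ on which $u$ moves from $\theta/2$ to $0$ while staying in $[0,\theta/2]$. On $J$ we have $t>2u$ and $z^2>3\theta^2/4$.

Consider a piece that overlaps $J$. Let $t,u,z$ denote the values at the beginning of the overlap, and let $\hat t,\hat u,\hat z$ be the values at the end of the piece. Put

$$z_1=\frac{t\hat t-u\hat u}z,\qquad z_2=\frac{t\hat u-u\hat t}z .$$

Direct calculation gives

$$z_1^2-z_2^2=\hat z^2,\qquad \hat u=\frac{uz_1+tz_2}z .$$

The number $z_1$ is the value, at the end of the piece, of the tangent to $\sqrt w$ taken at the beginning of the overlap. By concavity, $\hat z\le z_1\le Z$. Hence both $|z_2|$ and $z-z_1$ are at most $(Z^2-\hat z^2)^{1/2}$. Since $(t+u)/z=\sqrt{(t+u)/(t-u)}\le\sqrt3$,

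$$u-\hat u=\frac{u(z-z_1)-tz_2}z\le\sqrt{3(Z^2-\hat z^2)}.$$

As $u$ is affine on the piece, its decrease on the overlap obeys the same bound. That decrease is also at most $\theta/2$. On the other hand, $Z^2>3\theta^2/4$ gives $D\ge\min(Z^2-\hat z^2,\theta^2/4)$. The decrease is therefore at most $\sqrt{3D}$.

Between the intervals $J$ of two different crossings, $|u|$ reaches $a_k>\theta/2$. Since $|u|$ is convex on a piece, no piece overlaps two of these intervals. Summing over the $W$ crossings gives

$$\frac{W\theta}2\le\sum\sqrt{3D}\le\Big(3T_p\sum D\Big)^{1/2},$$

and (A.4) completes the proof. □
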